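\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{Globally convergent semi-smooth Newton method\\ with random backtracking for nonsmooth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the damped Newton method for a nonsmooth equation $F(x)=0$ with the Armijo line search on $\frac12\|F\|^2$. The classical convergence theorem for this method needs a differentiability condition at the unknown limit point. We show that this condition can be dropped if the backtracking factor is drawn uniformly from $(0,1)$. Let $F$ be a locally Lipschitz semialgebraic mapping composed with an analytic one. Then, from every starting point and with probability one, every accumulation point at which $F$ has a Lipschitz local inverse is a solution, and the convergence is superlinear. The Newton direction, the merit function and the Armijo test are unchanged. Conversely, every backtracking rule whose factors are bounded away from zero, random or not, fails from an open set of starting points on a piecewise affine homeomorphism of $\R^3$. Finally, we apply the results to scaled proximal mappings. We give a counterexample to the convergence theorem for the inner solver of the proximal DC Newton-type method of Nakayama, Narushima and Yabe, and we show that random backtracking repairs this solver for quasi-Newton matrices of any rank.
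\end{abstract}

\section{Introduction}
This paper concerns the system of equations
\begin{equation}\label{eq:main}
F(x):=\Phi(f(x))=0,
\end{equation}
where $f:\R^n\to\R^m$ is real analytic and $\Phi:\R^m\to\R^n$ is locally Lipschitz and semialgebraic. Typical examples are the complementarity problem $\min\{x,\phi(x)\}=0$ and the equation $x-{\rm Prox}_h(x-\phi(x))=0$ with analytic $\phi$. Here $h$ may be the $\ell_1$ norm, a group norm, the nuclear norm, or the indicator function of a polyhedron or of the semidefinite cone.

Semi-smooth Newton methods solve such systems superlinearly from a good starting point \cite{Qi93,QiSun93}. The most direct globalization is the Armijo line search on
\[
\Psi(x)=\tfrac12\|F(x)\|^2 .
\]
For smooth $F$, every accumulation point with a nonsingular Jacobian is then a solution. For nonsmooth $F$, the step sizes may tend to zero while the iterates approach a kink. Pang's theorem \cite{Pang90} covers this case by assuming that $\Psi$ is strongly differentiable at the accumulation point. That point is not known in advance; see \cite{HR15} for a discussion of the assumption.

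Several ways around the difficulty have been developed. One can modify the direction \cite{DFG23,HPR92,HR15,IK09,Pang91}, replace the line search by a path search \cite{Ralph94}, reformulate the problem so that $\Psi$ is smooth \cite{DFK96}, or interleave steps of a splitting method \cite{GOV21}. These approaches use extra structure or solve more expensive subproblems.

The same difficulty arises in proximal quasi-Newton methods, where a scaled proximal mapping is computed from a small nonsmooth system \cite{BFO19,KL22}. Nakayama, Narushima and Yabe \cite{NNY} solve this system by the plain damped Newton method inside their algorithm for difference-of-convex (DC) problems. They point out how little is known when $\Psi$ is nondifferentiable, and they state a global convergence theorem with no differentiability assumption at the limit. We show that this theorem is false as stated, but that its conclusion holds for the whole class \eqref{eq:main} after a change in the backtracking factor. Our contributions are the following.
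\begin{itemize}
\item With suitably random backtracking factors, almost surely every regular accumulation point is a solution (Theorem~\ref{thm:main}). This holds from every starting point. It needs no monotonicity, no piecewise smoothness and no differentiability at the limit. To our knowledge, no such result was known for the unmodified Newton direction and Armijo test.
\item If the starting point and the first trial step are also randomized, then only ordinary Jacobians are used, and each iteration solves one linear system. For regular, coercive and strongly semi-smooth $F$, the expected number of iterations needed to reach $\|F\|\le\varepsilon$ is at most $C+\log_2\log(1/\varepsilon)$ (Theorem~\ref{thm:count}).
\item Arbitrarily small factors are necessary. If all factors are at least $\beta_{\min}>0$, the method can fail from an open set of starting points (Theorem~\ref{thm:neg}). Thus factors uniform on $[\beta_{\min},\beta_{\max}]$ guarantee global convergence if and only if $\beta_{\min}=0$.
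\item The inner solver of \cite{NNY} can converge to a point that is not a solution, already for the $\ell_1$ norm on $\R^3$ (Proposition~\ref{prop:counter}). Its randomized version converges for every semialgebraic convex regularizer and every rank (Corollary~\ref{cor:prox}).
\end{itemize}

Section~\ref{sec:method} describes the method, and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:factor} treats factors that are bounded away from zero. Section~\ref{sec:prox} deals with scaled proximal mappings, and Section~\ref{sec:con} contains concluding remarks. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $F'(x;d)$ for the directional derivative, $\partial^CF$ for the Clarke Jacobian, and $T_yS$ for the tangent space of a manifold $S$ at $y$. We set $a_+=\max\{a,0\}$ and $\log^+a=(\log a)_+$. A mapping is $\Lambda$-bi-Lipschitz if it multiplies every distance by a number in $[\Lambda^{-1},\Lambda]$. By invariance of domain, a bi-Lipschitz mapping from $\R^n$ to $\R^n$ is onto.

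\section{Newton method with random backtracking}\label{sec:method}
We recall the damped Newton method in Section~\ref{sec:damped} and randomize its line search in Section~\ref{sec:random}.

\subsection{Damped Newton method}\label{sec:damped}
\begin{definition}
A point is \emph{regular} if $F$ is bi-Lipschitz on a neighborhood of it.
\end{definition}
For smooth $F$, this means that the Jacobian is nonsingular. In general, $x$ is regular if all elements of $\partial^CF(x)$ are nonsingular \cite{Clarke83}.

The mapping \eqref{eq:main} is directionally differentiable, and $F'(x;\cdot)$ is bi-Lipschitz at a regular point. Hence Pang's Newton equation \cite{Pang90}
\begin{equation}\label{eq:newton}
F'(x;p)=-F(x)
\end{equation}
has a unique solution $p(x)$. Where $F$ is differentiable, \eqref{eq:newton} is the usual linear system. The set of acceptable steps is
\[
\cA(x)=\{t\in(0,1]\mid \Psi(x+tp(x))\le(1-2\sigma t)\Psi(x)\},
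\]
where $\sigma\in(0,1/2)$. It contains all small $t>0$, because $\Psi'(x;p(x))=-2\Psi(x)$. The classical method takes the first acceptable step among $1,\rho,\rho^2,\dots$ for a fixed $\rho\in(0,1)$.

\subsection{Random backtracking}\label{sec:random}
Algorithm~\ref{alg} replaces $\rho$ by a fresh random number at each reduction. For the first trial step $\tau_0$ we allow two rules:
\[
\text{(I)}\quad \tau_0=1,\qquad\qquad
\text{(II)}\quad \tau_0\ \text{uniform on}\ \bigl[1-\min\{\tfrac12,\|F(x_j)\|\},\,1\bigr].
\]
All draws use independent randomness.

\begin{algorithm}[h]
\caption{Newton method with random backtracking}\label{alg}
\begin{algorithmic}
\Require $x_0\in\R^n$, $\sigma\in(0,1/2)$, a probability distribution on $(0,1)$
\For{$j=0,1,2,\dots$}
\State If $F(x_j)=0$ or $x_j$ is not regular, stop.
\State $t\leftarrow\tau_0$
\While{$\Psi(x_j+tp(x_j))>(1-2\sigma t)\Psi(x_j)$}
\State Draw $\beta$ from the given distribution and set $t\leftarrow\beta t$.
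\EndWhile
\State $t_j\leftarrow t$, \quad $x_{j+1}\leftarrow x_j+t_jp(x_j)$
\EndFor
\end{algorithmic}
\end{algorithm}

The stop at nonregular points only serves to make the method well defined. The iterates form a Markov chain, whose law for $x_0=x$ is denoted by $\Pb_x$.

\section{Convergence properties}\label{sec:conv}
The following assumptions are in force throughout this section and the appendices.
\begin{assumption}\label{ass:F}
$F=\Phi\circ f$, where $f$ is real analytic on $\R^n$ and $\Phi$ is locally Lipschitz and semialgebraic on $\R^m$.
\end{assumption}
\begin{assumption}\label{ass:beta}
The factor $\beta$ has a density on $(0,1)$ that is at most $C_\beta$ everywhere and at least $c_\beta>0$ on some interval $(0,\bar\beta)$.
\end{assumption}
The uniform distribution on $(0,1)$ satisfies Assumption~\ref{ass:beta}. So does a mixture that is uniform on $[0.49,0.51]$ with probability $0.99$ and uniform on $(0,1)$ otherwise.

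Besides standard semialgebraic geometry \cite{BCR98}, we use two facts about a locally Lipschitz semialgebraic mapping $G$ on a Euclidean space.
\begin{itemize}
\item[(F1)] $G$ is semi-smooth \cite{BDL09}. That is, it is directionally differentiable, and $Vd=G'(y;d)+o(\|d\|)$ for $V\in\partial^CG(y+d)$ as $d\to0$. Moreover, $G'(y;d)\in\partial^CG(y)d$ \cite{QiSun93}. Both properties also hold for the composition $F$.
\item[(F2)] The space has a finite partition into semialgebraic $C^1$ manifolds, called strata, with the following properties. For each stratum $S$, the set $\overline S\setminus S$ is a union of strata of lower dimension, $G|_S$ is $C^1$, and $Vu=D(G|_S)(y)u$ for all $y\in S$, $u\in T_yS$ and $V\in\partial^CG(y)$. This is the projection formula of \cite{BDLS07}, applied to the components of $G$ on a common stratification.
\end{itemize}

We fix a compact set $K$ of regular points on which $F\ne0$, and we aim to show that the iterates cannot stay in $K$. The idea is as follows. The kinks of $F$ lie in zero sets of analytic functions $Q$. A random step decreases $\log|Q|$ by a bounded amount on average, while a step that goes far beyond a zero of $Q$ increases $\log|Q|$ greatly. Since $\log|Q|$ is bounded above on $K$, such steps must be rare. A rescaling argument shows that they cannot be rare when all steps are short.

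Choose $\Lambda\ge1$ such that $F$ is $\Lambda$-bi-Lipschitz near each point of $K$. Then $\|p(x)\|\le\Lambda\|F(x)\|$ on $K$. Put $\delta_0=\frac14\min_K\|F\|$. Since $(1-\frac34t)^2\le1-t$ for $0<t\le\frac12$, we have for such $t$ and $x\in K$
\begin{equation}\label{eq:accept}
\|F(x+tp(x))-(1-t)F(x)\|\le\delta_0t\quad\Longrightarrow\quad t\in\cA(x).
\end{equation}
Below, $C\ge1$ denotes various constants that do not depend on $x\in K$.

The first lemma describes the step size. It is proved in Appendix~\ref{app:step}.
\begin{lemma}\label{lem:step}
The following hold for $x\in K$ and $0<a<b<1/2$.
\begin{itemize}
\item[(a)] On $(0,1)$, the law of $t_0$ under $\Pb_x$ has a density that is at most $C/t$ at $t$.
\item[(b)] If $[a,b]\subset\cA(x)$, then $\Pb_x(t_0<a)\le Ca/b$.
\item[(c)] If $[a,b]\subset\cA(x)$ and $b/\bar\beta\le c<1/2$, then $\Pb_x(a\le t_0\le b)\ge\frac{b-a}{Cc}\,\Pb_x(t_0\le c)$.
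\end{itemize}
\end{lemma}

For a real analytic function $Q$ on $\R^n$ and $x\in K$, write $q_x(t)=Q(x+tp(x))=\sum_ic_i(x)t^i$. The next lemma is a uniform estimate of the classical Cartan type. It is proved in Appendix~\ref{app:analytic}.
\begin{lemma}\label{lem:analytic}
There are $d\in\mathbb N$, $c\in(0,1/4)$ and $C$, depending on $Q$, such that the function
\[
\varrho_Q(x)=c\min\bigl(\{1\}\cup\{|c_0(x)/c_i(x)|^{1/i}\mid 1\le i\le d,\ c_i(x)\ne0\}\bigr)
\]
has the following properties for all $x\in K$.
\begin{itemize}
\item[(a)] The sign of $q_x(t)$ is constant for $|t|<\varrho_Q(x)$. If $Q(x)=0$, then either $q_x\equiv0$ and $\varrho_Q(x)=c$, or $q_x\not\equiv0$ and $\varrho_Q(x)=0$.
\item[(b)] If $Q(x)\ne0$, there is a function $e_x:(0,1]\to[0,\infty]$ with $\int_0^1e_x(t)\,dt/t\le C$ such that
\[
\log^+\frac{t}{\varrho_Q(x)}-e_x(t)-C\le\log\Bigl|\frac{q_x(t)}{q_x(0)}\Bigr|\le C\log^+\frac{t}{\varrho_Q(x)}+C\qquad(0<t\le1).
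\]
\end{itemize}
\end{lemma}

For a finite nonempty set $\cQ$ of analytic functions, let $\varrho_\cQ=\min_{Q\in\cQ}\varrho_Q$. The next lemma is proved in Appendix~\ref{app:cells}.
\begin{lemma}\label{lem:cells}
\begin{itemize}
\item[(a)] For each $\epsilon>0$ there is a finite set $\cQ(\epsilon)$ such that
\[
\|F(x+tp(x))-(1-t)F(x)\|\le\epsilon|t|\qquad(x\in K,\ |t|<\varrho_{\cQ(\epsilon)}(x)).
\]
\item[(b)] For each finite $\cQ$ there are a finite set $\cP$ of analytic functions and an integer $d$ with the following property. If $x\in K$ and $\varrho_\cQ(x)>0$, then there are $a,b\in\cP$, nonzero at $x$, and $k\in\{1,\dots,d\}$ such that
\[
d^{-1}\varrho_\cQ(x)\le|a(x)/b(x)|^{1/k}\le d\,\varrho_\cQ(x).
\]
\end{itemize}
\end{lemma}

We now set
\[
\epsilon_1=\delta_0/(4\Lambda^2),\qquad \cQ_1=\cQ(\epsilon_1),\qquad r=\varrho_{\cQ_1}.
\]
By \eqref{eq:accept}, $(0,r(x))\subset\cA(x)$. Let $\cP$ be the set given by Lemma~\ref{lem:cells}(b) for $\cQ_1$. For $l\ge2$ put $\cQ_l=\cQ_{l-1}\cup\cP\cup\cQ(1/l)$, and write $\varrho_l=\varrho_{\cQ_l}$. For $l\ge1$ and $M>0$ define
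\begin{equation}\label{eq:omega}
\omega_{l,M}(x)=\Pb_x\bigl(\text{for some } j\le l,\ \ x_j\notin K\ \text{ or }\ t_j>\min\{1/l,\,M\varrho_l(x_j)\}\bigr).
\end{equation}
This quantity is nondecreasing in $l$ and nonincreasing in $M$.

\begin{definition}
A sequence of starting points $x^\nu\in K$ is \emph{stalling} if
\[
\lim_{M\to\infty}\limsup_{\nu\to\infty}\omega_{l,M}(x^\nu)=0\quad\text{for every } l.
\]
\end{definition}
By monotonicity, a sequence is stalling whenever
\begin{equation}\label{eq:criterion}
\sum_{l=1}^{L_\nu}2^l\omega_{l,M_l}(x^\nu)\le1\quad\text{for some numbers $M_l$ and some } L_\nu\to\infty.
\end{equation}
The following lemma is the central step. It is proved in Appendix~\ref{app:stall}.
\begin{lemma}\label{lem:stall}
There is no stalling sequence.
\end{lemma}

We combine it with the potential
\[
V_l(x)=\sum_{Q\in\cQ_l,\ Q(x)\ne0}\log\frac{\max_K|Q|}{|Q(x)|}\ \ge0\qquad(x\in K).
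\]
\begin{lemma}\label{lem:exit}
There are $L$ and $C$ with the following property. Let $N$ be the first index $j$ such that $x_j\notin K$, or $\varrho_L(x_j)=0$, or $j\ge1$ and $t_{j-1}=1$. Then $\E_xN\le C(1+V_L(x))$ for all $x\in K$.
\end{lemma}
\begin{proof}
Suppose that $x_j,x_{j+1}\in K$, $\varrho_l(x_j)>0$ and $t_j<1$. By Lemmas~\ref{lem:step}(a) and~\ref{lem:analytic}(a), almost surely the same members of $\cQ_l$ vanish at $x_j$ and at $x_{j+1}$. Summing Lemma~\ref{lem:analytic}(b) over the other members gives
\begin{equation}\label{eq:drift}
\log^+\frac{t_j}{\varrho_l(x_j)}\le V_l(x_j)-V_l(x_{j+1})+\xi_j .
\end{equation}
Here $\xi_j\ge0$ is a constant plus the sum of the terms $e_{x_j}(t_j)1_{\{t_j<1\}}$. By Lemma~\ref{lem:step}(a), its conditional expectation given the past is at most a constant $C_l\ge1$.

Define $M_l$ by $\log M_l=2\cdot4^l(l+1)C_l$. By Lemma~\ref{lem:stall} and \eqref{eq:criterion}, there is an $L$ such that
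\begin{equation}\label{eq:uniform}
\sum_{l=1}^L2^l\omega_{l,M_l}(x)\ge1\qquad\text{for all }x\in K.
\end{equation}
Fix an integer $k$ and let $N'=\min\{N,k\}$. For $l\le L$, let $n_l$ be the number of indices $j\le N'-2$ with $t_j>\min\{1/l,M_l\varrho_l(x_j)\}$. Only boundedly many of them have $t_j>1/l$, because each such step multiplies $\Psi$ by at most $1-2\sigma/l$. The others are counted by summing \eqref{eq:drift}. Hence
\[
\E_xn_l\le C+\frac{V_l(x)+C_l\,\E_xN'}{\log M_l}.
\]
Consider the event in \eqref{eq:omega} with $M=M_l$ for the run restarted at $x_j$. It occurs for at most $(l+1)(n_l+1)$ indices $j<N'$. Therefore, \eqref{eq:uniform} and the Markov property yield
\[
\E_xN'\le\sum_{l=1}^L2^l(l+1)(\E_xn_l+1)\le C(1+V_L(x))+\tfrac12\E_xN'.
\]
Rearranging and letting $k\to\infty$ completes the proof.
\end{proof}

We can now prove the main result. Recall that $F$ is strongly semi-smooth if the error in (F1) is $O(\|d\|^2)$.

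\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:F} and~\ref{ass:beta} hold. Run Algorithm~\ref{alg} from any $x_0\in\R^n$ with rule {\rm(I)} or {\rm(II)}. Then the following statements hold with probability one.
\begin{itemize}
\item[(i)] If $\{x_j\}$ is infinite and has a regular accumulation point $x^*$, then $F(x^*)=0$ and $x_j\to x^*$ Q-superlinearly. The convergence is Q-quadratic if $F$ is strongly semi-smooth.
\item[(ii)] If $\{x\mid\Psi(x)\le\Psi(x_0)\}$ is bounded and consists of regular points, then the method terminates at a solution or converges to one as in {\rm(i)}.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that, for a set $K$ as above, the event that $x_j\in K$ for all large $j$ has probability zero. On this event $\Psi(x_j)$ stays away from zero. Hence $\sum_jt_j<\infty$, and $t_j<1$ for large $j$. By Lemma~\ref{lem:step}(a), such steps almost surely avoid the zeros of every $Q\in\cQ_L$ that does not vanish identically on the search line. So the finite set $\{Q\in\cQ_L\mid Q(x_j)=0\}$ is eventually nonincreasing. By Lemma~\ref{lem:analytic}(a), it shrinks whenever $\varrho_L(x_j)=0$. Consequently, the run restarted at some $x_k$ has $N=\infty$. This has probability zero by Lemma~\ref{lem:exit} and the Markov property.

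We apply this to all closed balls with rational center and radius that consist of regular points with $F\ne0$. Let $x^*$ be a regular accumulation point with $F(x^*)\ne0$. Then $\sum_jt_j<\infty$ and $p$ is bounded near $x^*$, so $x_j\to x^*$. Thus the iterates eventually stay in one of these countably many balls. Almost surely this does not happen.

The local analysis is standard \cite{Qi93}. Let $x^*$ be a regular solution and let $x\to x^*$. By (F1), $F'(x;x^*-x)=-F(x)+o(\|x-x^*\|)$. Since the mappings $F'(x;\cdot)$ are uniformly bi-Lipschitz, $x+p(x)-x^*=o(\|x-x^*\|)$. Also $(1-\tau_0)p(x)=O(\|x-x^*\|^2)$. Hence $\Psi(x+\tau_0p(x))=o(\Psi(x))$, the first trial step is accepted, and the convergence is superlinear. In the strongly semi-smooth case, $o(\|x-x^*\|)$ becomes $O(\|x-x^*\|^2)$. This proves (i), and (ii) follows from (i).
\end{proof}

At a kink, \eqref{eq:newton} is a nonlinear equation. The next theorem shows that rule (II) avoids this case, and it bounds the number of iterations.

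\begin{theorem}\label{thm:count}
Suppose that Assumptions~\ref{ass:F} and~\ref{ass:beta} hold, that every point is regular, and that $\Psi$ has bounded level sets. Use rule {\rm(II)}, and draw $x_0$ from a bounded density with compact support. Then, almost surely, $F$ is continuously differentiable near every iterate. The first index $N_\varepsilon$ with $\|F(x_j)\|\le\varepsilon$ has finite expectation for every $\varepsilon>0$. If $F$ is strongly semi-smooth, then
\[
\E N_\varepsilon\le C+\log_2\log(1/\varepsilon)\qquad(0<\varepsilon<1/4)
\]
with $C$ independent of $\varepsilon$.
\end{theorem}
\begin{proof}
Under rule (II), the step sizes have no atoms. Hence a fixed analytic function $Q\not\equiv0$ is almost surely nonzero at $x_0$ and, by induction, at every iterate. Take the polynomials that define the strata of $\Phi$ in (F2), and compose them with $f$. Let $Q$ be the product of those compositions that are not identically zero. Near a point with $Q\ne0$, the mapping $f$ takes values in one stratum, so $F$ is $C^1$ there. This proves the first claim.

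Let $\mathcal S$ be a level set containing the support of $x_0$, and let $K=\{x\in\mathcal S\mid\|F(x)\|\ge\varepsilon_0\}$ for some $\varepsilon_0>0$. Almost surely, $t_j\ne1$ and $\varrho_L(x_j)>0$ whenever $x_j\in K$. So the index $N$ of Lemma~\ref{lem:exit} is the exit time from $K$. Since $\log|Q|$ is locally integrable for analytic $Q\not\equiv0$, that lemma gives $\E N_{\varepsilon_0}<\infty$.

Finally, $\mathcal S$ contains finitely many solutions. In the strongly semi-smooth case, the local analysis gives $\varepsilon_0$ and $C'$ with $C'\varepsilon_0\le1/2$ such that $\|F(x_{j+1})\|\le C'\|F(x_j)\|^2$ whenever $\|F(x_j)\|\le\varepsilon_0$. The last claim follows.
\end{proof}

\begin{remark}
Regularity in Theorem~\ref{thm:main} cannot be replaced by nonsingularity of the limiting Jacobians. Let $F(z)=1+z^2/|z|$ on $\mathbb C=\R^2$, with $F(0)=1$. Its Jacobians have singular values $1$ and $2$ and positive determinant, and its zeros are $\pm i$. From a real starting point all iterates are real, so $F(z_j)\ge1$.
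\end{remark}

\section{Choices of the backtracking factor}\label{sec:factor}
Line searches are usually safeguarded by a lower bound $\beta\ge\beta_{\min}>0$. This includes fixed factors and safeguarded interpolation. We show that no such rule is globally convergent.

\begin{theorem}\label{thm:neg}
Let $\sigma\in(0,1/2)$ and $\beta_{\min}\in(0,1)$. There are a bi-Lipschitz piecewise affine homeomorphism $F$ of $\R^3$ with seven pieces and a nonempty open set $\mathcal N$ with the following property. If $x_0\in\mathcal N$, all first trial steps lie in $[1/2,1]$, and all factors lie in $[\beta_{\min},1)$, then $\|F(x_j)\|\ge1/2$ for all $j$, however these numbers are chosen.
\end{theorem}
\begin{proof}
The iterates will circle around an axis and always jump over the only sector through which they could escape. Put $a=\beta_{\min}/4$ and $\Pi=[-1,1]^2\setminus(1-a,1]^2$. The boundary of $\Pi$ passes counterclockwise through
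\begin{gather*}
P_0=(1-a,1),\quad P_1=(-1,1),\quad P_2=(-1,-1),\quad P_3=(1,-1),\\
P_4=(1,1-a),\quad P_5=(1-a,1-a),\quad P_6=(1-a,1-a/2),\quad P_7=P_0.
\end{gather*}
We choose $\eta\in(0,a^2/2)$ small, and then $\epsilon\in(0,1/2)$ small depending on $\eta$. Let $E:\R^2\to\R^3$ be linear on each ${\rm cone}(P_i,P_{i+1})$, with
\[
E(P_i)=(1,1+i\eta,0)\quad(0\le i\le5),\qquad E(P_6)=(1,1,1).
\]
Its first component $\varphi$ satisfies $\Pi=\{\varphi\le1\}$. The mapping $E$ takes the boundary of $\Pi$ bijectively onto the boundary of a triangle. Let $b$ be the centroid of this triangle, let $e_1=(1,0,0)$, and define
\[
F(u,y)=e_1+E(u)+yb\qquad(u\in\R^2,\ y\in\R).
\]
Since $E$ induces a homeomorphism from $\R^2$ onto $\R^3/\R b$, the mapping $F$ is a piecewise affine homeomorphism. It is therefore bi-Lipschitz. Let $\Gamma$ be the closed cone generated by $P_5$ and $P_0$, and let
\[
\mathcal N=\{(u,y)\mid u\notin\Gamma,\ |y|<\epsilon,\ \|F(u,y)\|<1+\epsilon\}.
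\]
The first component of $F$ is $1+\varphi(u)+y$. Hence $\|F\|>1-\epsilon$ and $\varphi(u)<2\epsilon$ on $\mathcal N$. It suffices to show that an iteration maps $\mathcal N$ into itself.

Let $(u,y)\in\mathcal N$. Then $\bar u=u/\varphi(u)$ lies on a half-open edge $[P_i,P_{i+1})$ with $i\le4$. The linear piece of $E$ on the corresponding cone maps
\[
v=\eta^{-1}\bigl((1+i\eta)P_{i+1}-(1+(i+1)\eta)P_i\bigr)
\]
to $-e_1$, and $u+t(v-u)$ stays in that cone for small $t>0$. So the Newton direction is $(v-u,-y)$. The trial point is $(u_t,(1-t)y)$, where
\[
u_t=\varphi(u)(\bar u+sd),\qquad s=\frac{t}{\eta\varphi(u)},\qquad d=\eta(v-u)=P_{i+1}-P_i+O(\eta).
\]
Since $|y|$ and $\|F\|$ do not increase, we only need to show $u_t\notin\Gamma$ for the accepted step.

Every acceptable $t$ has $\varphi(u_t)\le2\epsilon$. For any $t$ with this property, $F=e_1+O(\epsilon)$ at both points and $F$ changes by $O(t)$, with constants depending on $\eta$. Thus $\Psi$ changes by $\varphi(u_t)-\varphi(u)+O(\epsilon t)$, and the Armijo test reads
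\[
\varphi(\bar u+sd)\le1-(\sigma+O(\epsilon))\eta s .
\]
For small $\epsilon$ we obtain two implications.
\begin{itemize}
\item[(A)] If $t$ is acceptable, then $\bar u+sd\in\Pi$.
\item[(B)] If $s\le1/a$ and $\varphi(\bar u+sd)\le1-a/2$, then $t$ is acceptable.
\end{itemize}

Let $i\in\{1,2,3\}$. The line through $P_i$ and $P_{i+1}$ meets $\Pi$ only in the edge $[P_i,P_{i+1}]$, which is disjoint from $\Gamma$. By (A) and compactness, $u_t\notin\Gamma$ if $\eta$ is small.

For the other cases we use the linear function $\ell(u)=(1-a)u_2-u_1$, which is nonpositive on $\Gamma$. If $i=0$, then $\ell(\bar u)\ge0$ and $\ell(d)>0$, so $u_t\notin\Gamma$.

Let $i=4$. Then $d=(-a,0)+O(\eta)$. For $s\in[3,1/a]$, the point $\bar u+s(-a,0)$ has first coordinate in $[-a,1-3a]$ and second coordinate $1-a$. At this point $\varphi=1-a$ and $\ell\ge a$. So for small $\eta$, every $s\in[3,1/a]$ is acceptable by (B), and $\ell(\bar u+sd)>0$ for all $s\ge3$. The first trial step has $s>1/a$. Since $\beta_{\min}>3a$, backtracking cannot jump over $[3,1/a]$. Therefore the accepted step has $s\ge3$, and $u_t\notin\Gamma$.
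\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:neg} give the following characterization.
\begin{corollary}
Let the factors be uniform on $[\beta_{\min},\beta_{\max}]$, where $0\le\beta_{\min}<\beta_{\max}\le1$. Algorithm~\ref{alg} almost surely reaches or converges to the solution, for every semialgebraic bi-Lipschitz $F$ in every dimension and from every starting point, if and only if $\beta_{\min}=0$.
\end{corollary}

\section{Computing scaled proximal mappings}\label{sec:prox}
The method of \cite{NNY} minimizes $g+h_1-h_2$, where $g$ is smooth, $h_2$ is convex, and $h_1$ is proper, lower semi-continuous and convex. Each outer iteration approximates
\[
{\rm Prox}^B_{h_1}(\bar x)=\mathop{\rm argmin}_x\Bigl\{h_1(x)+\tfrac12\|x-\bar x\|_B^2\Bigr\},\qquad \|x\|_B^2=x^TBx,
\]
for a quasi-Newton matrix $B$. We omit the superscript when $B=I$. Section~\ref{sec:inner} applies Algorithm~\ref{alg} to this task, and Section~\ref{sec:fixed} shows that a fixed factor does not suffice.

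\subsection{Random backtracking for low-rank matrices}\label{sec:inner}
Let $B=\mu I+U_1U_1^T-U_2U_2^T$ be positive definite, with $\mu>0$. In the memoryless BFGS case of \cite{NNY}, $U_1$ and $U_2$ have one column each. We allow any number of columns. Following \cite{BFO19,NNY}, put $P=\mu I+U_1U_1^T$ and
\begin{gather*}
\zeta(\alpha)=\bar x-\mu^{-1}U_1\alpha_1+P^{-1}U_2\alpha_2,\qquad \pi(\alpha)={\rm Prox}_{h_1/\mu}(\zeta(\alpha)),\\
\cL(\alpha)=\begin{pmatrix}U_1^T(\bar x+P^{-1}U_2\alpha_2-\pi(\alpha))+\alpha_1\\ U_2^T(\bar x-\pi(\alpha))+\alpha_2\end{pmatrix}.
\end{gather*}
Let $U=[-U_1,U_2]$. As in \cite{NNY}, the identity $U_1U_1^TP^{-1}=I-\mu P^{-1}$ gives
\begin{equation}\label{eq:res}
U\cL=B(\pi-\bar x)+\mu(\zeta-\pi)\in B(\pi-\bar x)+\partial h_1(\pi).
\end{equation}
In particular, $\cL(\alpha)=0$ implies $\pi(\alpha)={\rm Prox}^B_{h_1}(\bar x)$.

\begin{proposition}\label{prop:regular}
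The mapping $\cL$ is bi-Lipschitz, and every element of $\partial^C\cL(\alpha)$ is nonsingular.
\end{proposition}
\begin{proof}
Clearly $\cL$ is Lipschitz. Let $\Delta$ denote the difference of values at two points. Firm nonexpansiveness gives $(\Delta\zeta-\Delta\pi)^T\Delta\pi\ge0$. Hence \eqref{eq:res} yields $\lambda_{\min}(B)\|\Delta\pi\|\le\|U\|\|\Delta\cL\|$. Since
\[
\Delta\alpha_2=\Delta\cL_2+U_2^T\Delta\pi,\qquad
\Delta\alpha_1=\Delta\cL_1+U_1^T(\Delta\pi-P^{-1}U_2\Delta\alpha_2),
\]
we obtain $\|\Delta\alpha\|\le C\|\Delta\cL\|$. The inequality $(\Delta\zeta-\Delta\pi)^T\Delta\pi\ge0$ is a closed convex condition on $\Delta\pi$. It therefore remains true with $W\Delta\alpha$ in place of $\Delta\pi$, for any $W\in\partial^C\pi(\alpha)$. The same calculation then proves the second claim.
\end{proof}

\begin{corollary}\label{cor:prox}
Let $h_1$ be semialgebraic, and let Assumption~\ref{ass:beta} hold. From every $\alpha_0$, Algorithm~\ref{alg} applied to $\cL$ almost surely terminates at the unique zero of $\cL$ or converges to it Q-superlinearly. In particular, for any outer iterate $\hat x$, any $\theta<1$ and any $\varepsilon>0$, one of the stopping tests of \cite{NNY},
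\[
\|U\cL(\alpha_j)\|_{B^{-1}}\le(1-\theta)\|\pi(\alpha_j)-\hat x\|_B\qquad\text{or}\qquad\|\pi(\alpha_j)-\hat x\|\le\varepsilon,
\]
is almost surely met after finitely many iterations.
\end{corollary}
\begin{proof}
The mapping $\cL$ is semialgebraic, so Theorem~\ref{thm:main}(ii) applies by Proposition~\ref{prop:regular}. If the second test is never met, then the right-hand side of the first stays away from zero, while its left-hand side tends to zero.
\end{proof}
Theorem~\ref{thm:count} applies to $\cL$ as well. With rule (II) and a random $\alpha_0$, no generalized Jacobian has to be selected.

\subsection{Failure of a fixed factor}\label{sec:fixed}
Theorem~7 of \cite{NNY} asserts that the damped Newton iteration for $\cL$ with a fixed factor $\rho$ reaches or converges to the solution. Besides directional differentiability and linear independence of $U_1$ and $U_2$, it assumes a bounded level set, nonsingular Clarke Jacobians, and the descent condition $\Psi'(\alpha_j;p_j)\le-2\Psi(\alpha_j)$. The conditions on the level set and the Jacobians always hold by Proposition~\ref{prop:regular}. The descent condition holds wherever $\cL$ is differentiable. So the following is a counterexample.

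\begin{proposition}\label{prop:counter}
Let $h_1=\|\cdot\|_1$ on $\R^3$, $\mu=1$, $U_1=(3,2,1)^T/\sqrt{14}$ and $U_2=(1,-1,0)^T/\sqrt2$. There are $\bar x$ and $\alpha_0$ such that, for $\rho=1/2$ and every $\sigma\in(0,1/2)$, the mapping $\cL$ is differentiable at all iterates and $\inf_j\|\cL(\alpha_j)\|>0$.
\end{proposition}
Here $B$ is the memoryless BFGS matrix for the step $(1,-1,0)$ and the gradient difference $(3,2,1)$. The scaling and the value of $\rho$ are those used in the experiments of \cite{NNY}.
\begin{proof}
Let $c=U_1^TU_2=1/\sqrt{28}$, and let $[\,\cdot\,]$ denote the projection onto $[-1,1]^3$. Then $\pi=\zeta-[\zeta]$ and
\[
\cL(\alpha)=J\alpha+(U_1,U_2)^T[\zeta(\alpha)],\qquad J=\begin{pmatrix}2&0\\c&c^2/2\end{pmatrix}.
\]
Put $s_j=1-\prod_{i=1}^j(1-4^{-i})$ and $s^*=\lim_js_j<1$. Choose $\alpha_0$ and then $\bar x$ such that
\[
J\alpha_0=(U_1,U_2)^T(1,1,1)^T,\qquad\zeta(\alpha_0)=(-1-2s^*,-2,2)^T.
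\]
Then $\cL(\alpha_0)=(\lambda,0)^T$ with $\lambda=2/\sqrt{14}$, and the Newton direction is $p_0=\lambda(-1/2,1/c)^T$. We have $\zeta(\alpha_0+sp_0)=\zeta(\alpha_0)+2s(1,-1,0)^T$. Hence
\[
\cL(\alpha_0+sp_0)=\bigl(\lambda(1-s+3(s-s^*)_+),\ \sqrt2\,(s-s^*)_+\bigr)^T\qquad(0\le s\le1).
\]
Suppose that $\alpha_j=\alpha_0+s_jp_0$. Then $\cL$ is affine near $\alpha_j$, and the Newton direction is $(1-s_j)p_0$. The kink $s=s^*$ is reached at the step size
\[
d_j=1-\prod_{i>j}(1-4^{-i})\in\bigl(4^{-j-1},\ \tfrac43\,4^{-j-1}\bigr).
\]
A trial step $t\ge2\cdot4^{-j-1}$ multiplies the first component of $\cL$ by $1-t+3(t-d_j)\ge1$, so it is rejected. The step $t=4^{-j-1}$ multiplies $\cL$ by $1-t$, so it is accepted. Thus $\alpha_{j+1}=\alpha_0+s_{j+1}p_0$. By induction, $\|\cL(\alpha_j)\|\ge\lambda(1-s^*)$ for all $j$.
\end{proof}

\begin{remark}
The proof in \cite{NNY} fails in its Lemma~3(b), where the remainder in a directional expansion of $\Psi$ is taken to be uniform over a neighborhood of a kink. The convergence theorem for the outer iteration is not affected, provided that the inner solver terminates. For a related two-dimensional system, Li and Yuan \cite{LY26} obtain a guaranteed solver by nested bisection.
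\end{remark}

\section{Concluding remarks}\label{sec:con}
With random backtracking, the global convergence theorem of the smooth damped Newton method extends to the nonsmooth equations \eqref{eq:main}. With a positive lower bound on the factors, it does not. As an application, we obtained a convergent Newton solver for the subproblems of proximal DC Newton-type methods with limited-memory matrices.

The constant in Theorem~\ref{thm:count} depends on the problem and comes from a compactness argument. We make no claim about its size, and we have not tested the method numerically. We also do not know whether Theorem~\ref{thm:main} holds for all semi-smooth mappings.

\begin{appendices}
\section{Proof of Lemma \ref{lem:step}}\label{app:step}
\begin{proof}
Let $\tau_0>\tau_1>\cdots$ be the trial steps, continued beyond the accepted one. Fix $s>0$. The events $\{\tau_i>s\ge\tau_{i+1}\}$ are disjoint. Given $\tau_i>s$, the probability that $\tau_{i+1}\le s$ is at least $c_\beta\bar\beta s/\tau_i$. Hence
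\begin{equation}\label{eq:renewal}
\sum_i\E\bigl[1_{\{\tau_i>s\}}/\tau_i\bigr]\le\frac1{c_\beta\bar\beta s}.
\end{equation}

(a) The density of $\tau_{i+1}$ at $s$ is at most $C_\beta\E[1_{\{\tau_i>s\}}/\tau_i]$. The step $\tau_0$ either equals $1$ or has a density bounded uniformly on $K$. Since $t_0$ is one of the $\tau_i$, the claim follows from \eqref{eq:renewal}.

(b) If $t_0<a$, then $\tau_i>b$ and $\tau_{i+1}<a$ for some $i$. This has probability at most $C_\beta a\sum_i\E[1_{\{\tau_i>b\}}/\tau_i]\le Ca/b$.

(c) Let $E_i$ be the event that $\tau_i>c$ and $\tau_0,\dots,\tau_i$ are rejected. Put $\Sigma=\sum_i\E[1_{E_i}/\tau_i]$. Then
\begin{align*}
\Pb_x(t_0\le c)&=\sum_i\Pb_x(E_i,\ \tau_{i+1}\le c)\le C_\beta\,c\,\Sigma,\\
\Pb_x(a\le t_0\le b)&\ge\sum_i\Pb_x(E_i,\ a\le\tau_{i+1}\le b)\ge c_\beta(b-a)\Sigma,
\end{align*}
because $b/\tau_i<\bar\beta$ on $E_i$.
\end{proof}

\section{Proof of Lemma \ref{lem:analytic}}\label{app:analytic}
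\begin{proof}
We begin with a standard Noetherianity argument; compare \cite{DvdD88}. Regard $x$ and $p$ as independent variables in $q(t)=Q(x+tp)=\sum_ic_i(x,p)t^i$. In the ring of analytic germs at a point $(\bar x,\bar p,0)$, the ideal generated by all $c_i$ is generated by $c_0,\dots,c_d$ for some $d$. The germ $q$ belongs to this ideal modulo every power of $t$, so it belongs to the ideal by Krull's intersection theorem. By compactness, on any bounded set of pairs $(x,p)$ there are $d$, $C$ and $R\in(0,1)$ such that $q$ is holomorphic on the complex disc $|t|\le R$ and
\begin{equation}\label{eq:bautin}
|q(t)|\le C\max_{i\le d}|c_i|
\end{equation}
there. We apply this also at the points $x+sp$, with $s$ running through $[0,1]$ in steps of $R/2$, and we bound the Taylor coefficients at each new center by Cauchy's estimates. With a larger $C$, \eqref{eq:bautin} then holds on $\Omega=\{t\in\mathbb C\mid{\rm dist}(t,[0,1])<R/2\}$.

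If $c_0=\dots=c_d=0$, then $q\equiv0$. This proves (a) when $Q(x)=0$. Now let $c_0\ne0$, and let $m\in(0,1]$ be the minimum in the definition of $\varrho_Q$. Then $|c_i|\le|c_0|m^{-i}$ for $i\le d$. By \eqref{eq:bautin}, for complex $|t|\le cm$,
\[
|q(t)-c_0|\le|c_0|\Bigl(\sum_{i=1}^dc^i+Cc^{d+1}\Bigr)<|c_0|
\]
if $c$ is a sufficiently small constant. So $q$ has no zero with $|t|\le\varrho_Q$, which proves (a).

For (b), consider the holomorphic functions on $\Omega$ that satisfy \eqref{eq:bautin} and $\max_{i\le d}|c_i|=1$. By Montel's theorem they form a compact family, and it does not contain $0$. Each member has no zero on some curve ${\rm dist}(t,[0,1])=R'$ with $R/4<R'<R/2$. Nearby members have the same number of zeros inside this curve, and these zeros stay away from it. Divide out the zeros, and apply the maximum principle to the quotient and to its reciprocal. A finite covering of the family gives, uniformly,
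\begin{equation}\label{eq:factor}
\log\Bigl|\frac{q(t)}{q(0)}\Bigr|=\sum_k\log\Bigl|1-\frac t{z_k}\Bigr|+O(1)\qquad({\rm dist}(t,[0,1])\le R/4),
\end{equation}
where the $z_k$ are at most $C$ zeros of $q$.

Let $z$ be the smallest of $1$ and the numbers $|z_k|$. We have shown that $\varrho_Q\le z$. By \eqref{eq:factor}, $|q(t)|\le C|c_0|$ for $|t|\le zR/4$. Cauchy's estimates then give $z\le C\varrho_Q$. For $t>0$ and $s=\log(t/|z_k|)$,
\[
s_++\log(1-e^{-|s|})\le\log|1-t/z_k|\le s_++\log2 .
\]
The function $-\log(1-e^{-|s|})$ is integrable on $\R$. Let $e_x(t)$ be its sum over $k$. Then (b) follows from \eqref{eq:factor}.
\end{proof}

\section{Proof of Lemma \ref{lem:cells}}\label{app:cells}
\begin{proof}
(a) Stratify $\R^m$ for $\Phi$ as in (F2). For $X$ in a stratum $S$, let $W(X)$ be $D(\Phi|_S)(X)$, extended by zero on the normal space. Then $W$ is semialgebraic and locally bounded. The pairs $(X,D)=(f,Df)(x+tp(x))$ with $x\in K$ and $|t|\le1$ lie in a ball. Partition this ball into finitely many semialgebraic sets, on each of which $X$ stays in one stratum and $W(X)D$ varies by at most $\epsilon/\sup_K\|p\|$.

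Let $\cQ(\epsilon)$ consist of the polynomials defining these sets, composed with $(f,Df)$. For $|t|<\varrho_{\cQ(\epsilon)}(x)$ their signs are constant, so $(f,Df)(x+tp(x))$ stays in one set. Hence $t\mapsto F(x+tp(x))$ has the derivative $W(f)Df\,p(x)$. This derivative is within $\epsilon$ of its value at $t=0$, which is $-F(x)$. Integration gives (a).

(b) The direction $p(x)$ is the unique solution of $\Phi'(f(x);Df(x)p)=-\Phi(f(x))$. It is therefore a semialgebraic function of $(f(x),Df(x))$. It follows that $\varrho_\cQ(x)=\gamma(J(x))$, where $\gamma$ is semialgebraic and $J$ is an analytic mapping that lists $f$, $Df$ and finitely many derivatives of the members of $\cQ$.

The graph of $\gamma$ is described by the signs of finitely many polynomials $\sum_{i\le d}A_i(Y)T^i$. Let $\cP$ consist of all functions $a_i=A_i\circ J$ obtained from them. At $Y=J(x)$ and $T=\varrho_\cQ(x)$, one of these polynomials vanishes without vanishing identically in $T$. Otherwise all nearby values of $T$ would also lie on the graph. In the resulting relation $\sum_ia_i(x)T^i=0$, the term of largest modulus is at most $d$ times another term in modulus. Taking a root of the ratio of these two terms gives (b).
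\end{proof}

\section{Proof of Lemma \ref{lem:stall}}\label{app:stall}
We need two auxiliary lemmas. The first shows that stalling passes from a point to its successors. Two sequences $u^\nu,\hat u^\nu\in K$ are called \emph{equivalent} if, for some $C$ and all large $\nu$,
\begin{equation}\label{eq:equiv}
C^{-1}|a(u^\nu)|\le|a(\hat u^\nu)|\le C|a(u^\nu)|\qquad(a\in\cP).
\end{equation}

\begin{lemma}\label{lem:inherit}
Let $u^\nu$ be stalling.
\begin{itemize}
\item[(a)] We have $r(u^\nu)>0$ for large $\nu$, $r(u^\nu)\to0$, and $\liminf_\nu\varrho_l(u^\nu)/r(u^\nu)>0$ for every $l$.
\item[(b)] Let $I^\nu$ be intervals with $\liminf_\nu\Pb_{u^\nu}(t_0\in I^\nu)>0$. Then, for large $\nu$, there are $s^\nu\in I^\nu$ such that $\hat u^\nu=u^\nu+s^\nu p(u^\nu)$ is stalling and equivalent to $u^\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix $l$. For some $M$ and all large $\nu$, we have $0<t_0\le\min\{1/l,M\varrho_l(u^\nu)\}$ with probability greater than $1/2$. In particular, $r(u^\nu)\ge\varrho_l(u^\nu)>0$. By Lemma~\ref{lem:step}(b), $t_0\ge r(u^\nu)/(4C)$ with probability at least $1/2$. Hence $r(u^\nu)\le4C\min\{1/l,M\varrho_l(u^\nu)\}$.

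(b) Choose $\gamma>0$ with $\Pb_{u^\nu}(t_0\in I^\nu)>3\gamma$ for large $\nu$. Let $a\in\cP$. If $a(u^\nu)=0$, then $a$ vanishes on the search line, because $\varrho_2(u^\nu)>0$. Otherwise we use Lemma~\ref{lem:analytic}(b). In it, $t_0/\varrho_2(u^\nu)$ is bounded in probability by the stalling property, and so is $e_{u^\nu}(t_0)$ by Lemma~\ref{lem:step}(a). Thus, for some $C$ and all large $\nu$, the point $x_1$ satisfies \eqref{eq:equiv} in place of $\hat u^\nu$ with probability at least $1-\gamma$.

By the Markov property, $\E_{u^\nu}\omega_{l,M}(x_1)\le\omega_{l+1,M}(u^\nu)$. Choose $M_l$ with $\limsup_\nu\omega_{l+1,M_l}(u^\nu)<4^{-l}\gamma$. If $L_\nu\to\infty$ slowly enough, then $\sum_{l\le L_\nu}2^l\omega_{l,M_l}(x_1)$ has expectation at most $\gamma$. So this sum is at most $1$ with probability at least $1-\gamma$, and in that case $x_1\in K$.

The three events have a common outcome. Let $s^\nu$ be its step size. Then $\hat u^\nu$ is stalling by \eqref{eq:criterion}.
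\end{proof}

The second lemma is deterministic. It says that the preimage of a ray, which is the kind of curve followed by a path search \cite{Ralph94}, can be tracked by finitely many straight Newton steps.

Let $H:\R^n\to\R^n$ be semialgebraic and $\Lambda$-bi-Lipschitz. Let $G=H^{-1}$ and $w\ne0$, and put
\[
v(y)=G'(y;w),\qquad v_-(y)=-G'(y;-w),\qquad S_t(y)=H(G(y)+tv(y)).
\]
By (F1), $v(\hat y)=Vw$ for some $V\in\partial^CG(\hat y)$. Semi-smoothness at $y'$ therefore gives, as $\eta\downarrow0$,
\begin{equation}\label{eq:semi}
\hat y=y'-\eta w+o(\eta)\quad\Longrightarrow\quad v(\hat y)\to v_-(y').
\end{equation}
A step $t>0$ is \emph{$\delta$-accurate} at $y$ if $\|S_t(y)-y-tw\|<\delta t$. These steps form an open set. It contains all small $t$, because
\begin{equation}\label{eq:err}
\|S_t(y)-y-tw\|\le\Lambda\|G(y)+tv(y)-G(y+tw)\|.
\end{equation}
For each $y\in\R^n$, let $D(y)\subset(0,\infty)$ be a set whose closure contains all $\delta_0$-accurate steps at $y$. For $\delta\in(0,\delta_0]$, a \emph{$\delta$-chain} is a finite sequence $y_{k+1}=S_{t_k}(y_k)$ in which each $t_k\in D(y_k)$ is $\delta$-accurate at $y_k$ and smaller than $\delta$. Its duration is $s=\sum_kt_k$. It ends within distance $\delta s$ of $y_0+sw$.

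\begin{lemma}\label{lem:chain}
For every $y$ and every $\delta\in(0,\delta_0]$, there are $\delta$-chains from $y$ of arbitrarily large duration.
\end{lemma}
\begin{proof}
Let $R_\delta(y)>0$ be the supremum of the durations. It is nondecreasing in $\delta$. Let $Z$ be the set of points $z$ such that $R_\delta(y_i)\to0$ for some $\delta$ and some sequence $y_i\to z$. We first show that
\begin{equation}\label{eq:avoid}
(y+[0,T]w)\cap\overline Z=\emptyset\quad\Longrightarrow\quad R_\delta(y)>T\ \text{ for all }\delta.
\end{equation}
Suppose that $s=R_\delta(y)\le T$. Take chains with durations $s_i\to s$ and end points $y_i$. Then $R_\delta(y_i)\le s-s_i\to0$, so $Z$ has a point within $\delta T$ of the segment. This is impossible for small $\delta$, and monotonicity in $\delta$ gives \eqref{eq:avoid}. By truncating chains with small $\delta$, we can then end arbitrarily close to any given point of the segment.

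It remains to prove that $Z$ is empty. Suppose not, and stratify $\R^n$ for $G$ as in (F2). Let $S$ be a stratum of largest dimension that meets $Z$. Take $z\in S\cap Z$ and a corresponding $\delta$. A small open ball $O$ around $z$ meets only $S$ and strata of larger dimension, and $S\cap O$ is closed in $O$. Hence $\overline Z\cap O\subset S$. We show that $R_\delta$ is bounded away from zero near $z$, which is a contradiction.

\emph{Case 1: $w\in T_zS$.} By (F2), $\partial^CG(z)w$ is a single point. Upper semi-continuity of $\partial^CG$, the mean value theorem and \eqref{eq:err} give a $c>0$ such that every $t<c$ is $\delta$-accurate at every $y$ near $z$. Hence $R_\delta(y)\ge\min\{c,\delta\}$ near $z$.

\emph{Case 2: $w\notin T_zS$.} After shrinking $O$, the set $S\cap O$ is the zero set of a $C^1$ submersion $\chi$ with $\nabla\chi_1^Tw\ge c>0$ on $O$. Choose $T>0$ and a neighborhood $O'$ of $z$ with $O'+[0,2T]w\subset O$. Let $y\in O'$. We claim that $R_\delta(y)\ge T$. By \eqref{eq:avoid}, we may assume that $y+[0,T]w$ meets $S$. It does so at a single point $y'=y+sw$, since $\chi_1$ increases along the segment.

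Call a vector $b$ \emph{outgoing} if $b+\lambda w\notin T_{y'}S$ for all $\lambda\ge0$. If $b$ is outgoing and $y_\eta=y'+\eta b+o(\eta)$, then $y_\eta+[0,T]w$ misses $S$ for small $\eta$. Indeed, $\chi(y_\eta+\lambda_\eta w)=0$ implies $c\lambda_\eta\le|\chi_1(y_\eta)|=O(\eta)$. A limit point $\lambda$ of $\lambda_\eta/\eta$ would then satisfy $D\chi(y')(b+\lambda w)=0$. By \eqref{eq:avoid}, it is thus enough to reach such points $y_\eta$ by $\delta$-chains from $y$.

If $s=0$, we take $b=w$ and $y_\eta=S_\eta(y)$ with small $\eta\in D(y)$.

Let $s>0$. By \eqref{eq:avoid}, a $\delta$-chain leads from $y$ to a point $\hat y$ within $\eta^2$ of $y'-\eta w$. Write $v_-=v_-(y')$. Let $b$ solve $G'(y';b)=v_-$, and choose $\theta>0$ with $\theta\|b-w\|<\delta$. For $t=(1+\theta)\eta+o(\eta)$, \eqref{eq:semi} gives
\[
G(\hat y)+tv(\hat y)=G(y')+\theta\eta v_-+o(\eta)=G(y'+\theta\eta b)+o(\eta).
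\]
Consequently,
\[
S_t(\hat y)=y'+\theta\eta b+o(\eta),\qquad S_t(\hat y)-\hat y-tw=\theta\eta(b-w)+o(\eta).
\]
So $t$ is $\delta$-accurate for small $\eta$, and we can choose such a $t$ in $D(\hat y)$.

It remains to check that $b$ is outgoing. By (F2) and the mean value theorem,
\[
G'(y';d+u)=G'(y';d)+G'(y';u)\qquad(d\in\R^n,\ u\in T_{y'}S).
\]
Suppose that $u=b+\lambda w\in T_{y'}S$ with $\lambda\ge0$. Then $v_-=G'(y';u-\lambda w)=G'(y';u)-\lambda v_-$. Hence $G'(y';u-(1+\lambda)w)=0$, and so $u=(1+\lambda)w$. This contradicts $w\notin T_{y'}S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stall}]
Suppose that a stalling sequence exists. Its subsequences are also stalling.

\emph{Step 1: choice of the scale.} For each triple $\iota=(a,b,k)$ as in Lemma~\ref{lem:cells}(b), let $m_\iota(x)=|a(x)/b(x)|^{1/k}$ if $a(x)b(x)\ne0$, and $m_\iota(x)=\infty$ otherwise. Consider the stalling sequences along which all ratios $m_\iota/r$ converge in $[0,\infty]$. Among them, choose $x^\nu$ with the fewest zero limits, and put $r_\nu=r(x^\nu)$. By Lemma~\ref{lem:inherit}(a), $r_\nu\to0$.

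A \emph{companion} is a stalling sequence $u^\nu$, indexed by a subsequence, that is equivalent to $x^\nu$. We claim that every companion satisfies
\begin{equation}\label{eq:nodrop}
\liminf_\nu r(u^\nu)/r_\nu>0.
\end{equation}
Otherwise we pass to a subsequence on which $r(u^\nu)/r_\nu\to0$ and all ratios $m_\iota(u^\nu)/r(u^\nu)$ converge. By Lemma~\ref{lem:cells}(b), the limit is finite and positive for some $\iota^*$. By equivalence, $m_\iota(u^\nu)$ and $m_\iota(x^\nu)$ agree up to bounded factors. So every $\iota$ with a zero limit for $u^\nu$ has a zero limit for $x^\nu$, while $\iota^*$ has a zero limit for $x^\nu$ only. This contradicts the choice of $x^\nu$.

\emph{Step 2: the limit mapping.} After passing to a subsequence, $x^\nu\to\bar x\in K$, and the mappings
\[
\Phi_\nu(X)=r_\nu^{-1}\bigl(\Phi(f(x^\nu)+r_\nu X)-\Phi(f(x^\nu))\bigr)
\]
converge locally uniformly to a Lipschitz mapping $\Phi_\infty$.

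We show that $\Phi_\infty$ is semialgebraic. The graph of each component of $\Phi$ lies in the zero set of a nonzero polynomial. Rescale this polynomial, normalize its coefficients, and take a limit. We obtain a nonzero polynomial that vanishes on the graph of the corresponding component of $\Phi_\infty$. On each open cell of a cylindrical decomposition, this continuous component equals one semialgebraic root function. Its graph is the closure of the union of these finitely many pieces, so it is semialgebraic.

It follows that
\[
H_\nu(z)=r_\nu^{-1}\bigl(F(x^\nu+r_\nu z)-F(x^\nu)\bigr)\ \longrightarrow\ H(z)=\Phi_\infty(Df(\bar x)z)
\]
locally uniformly, and that $H$ is semialgebraic and $\Lambda$-bi-Lipschitz. We use the notation of Lemma~\ref{lem:chain} with $w=-F(\bar x)$.

The derivative of the Lipschitz semialgebraic curve $t\mapsto G(tw)$ has a limit $v_\infty$ as $t\to+\infty$. Since $G$ is Lipschitz, $G(y+tw)/t\to v_\infty$ for every $y$. Put $\kappa=\delta_0/\Lambda$ and
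\begin{align*}
\cC&=\{y\mid\|G(y+tw)-G(y)-tv_\infty\|\le\kappa|t|/2\ \text{ for all }t\in\R\},\\
\cR&=\{H(z)\mid (u^\nu-x^\nu)/r_\nu\to z\ \text{ for some companion }u^\nu\}.
\end{align*}
The set $\cC$ is closed, and $0\in\cR$.

\emph{Step 3: the limit of an iteration.} Let $y=H(z)\in\cR$ with companion $u^\nu$, and let
\[
\Delta_\nu(t)=r_\nu^{-1}\bigl(F(u^\nu+r_\nu tp(u^\nu))-(1-r_\nu t)F(u^\nu)\bigr).
\]
Along a subsequence with $p(u^\nu)\to\bar p$, we have $\Delta_\nu(t)\to H(z+t\bar p)-y-tw$. For each $l\ge2$, this limit has norm at most $t/l$ for small $t>0$. This follows from Lemma~\ref{lem:cells}(a), Lemma~\ref{lem:inherit}(a) and \eqref{eq:nodrop}. Hence $H'(z;\bar p)=w$, that is, $\bar p=v(y)$. Therefore
\begin{equation}\label{eq:limit}
p(u^\nu)\to v(y),\qquad\Delta_\nu(t)\to S_t(y)-y-tw\quad\text{locally uniformly in }t\in\R.
\end{equation}
In view of \eqref{eq:accept}, if all steps in $[a,b]$ are $\delta_0$-accurate at $y$, then
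\begin{equation}\label{eq:window}
[ar_\nu,br_\nu]\subset\cA(u^\nu)\quad\text{for large }\nu.
\end{equation}
We draw three conclusions.

(i) \emph{If $y\notin\cC$, then $r(u^\nu)/r_\nu$ is bounded.} Otherwise Lemma~\ref{lem:cells}(a) and \eqref{eq:limit} give $\|S_t(y)-y-tw\|\le\epsilon_1|t|$ for all $t\in\R$. Applying $G$, we get $\|G(y+tw)-G(y)-tv(y)\|\le\kappa|t|/4$. Letting $t\to\infty$ shows $\|v(y)-v_\infty\|\le\kappa/4$, and so $y\in\cC$.

In (ii) and (iii), assume that $r(u^\nu)/r_\nu$ is bounded. By the stalling property, $\Pb_{u^\nu}(t_0<Mr_\nu)\ge1/2$ for all large $M$ and $\nu$.

(ii) \emph{We have $\|v(y)-v_\infty\|\ge\kappa$.} Otherwise \eqref{eq:err} shows that all large $t$ are $\delta_0$-accurate at $y$. For large $M$ and any $M'>M$, \eqref{eq:window} and Lemma~\ref{lem:step}(b) then give $\limsup_\nu\Pb_{u^\nu}(t_0<Mr_\nu)\le CM/M'$. This is impossible for large $M'$.

(iii) \emph{Every interval $[a,b]$ of $\delta_0$-accurate steps at $y$, with $a<b$, contains a $t$ with $S_t(y)\in\cR$.} By \eqref{eq:window} and Lemma~\ref{lem:step}(c) with $c=Mr_\nu$, the intervals $I^\nu=[ar_\nu,br_\nu]$ satisfy the hypothesis of Lemma~\ref{lem:inherit}(b). This yields a companion $u^\nu+s^\nu p(u^\nu)$ with $s^\nu\in I^\nu$. Any limit point $t$ of $s^\nu/r_\nu$ has the required property.

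\emph{Step 4: the contradiction.} Applying (ii) to $u^\nu=x^\nu$ gives $\|v(0)-v_\infty\|\ge\kappa$. So $0\notin\cC$. If the ray $[0,\infty)w$ meets $\cC$, let $Tw$ be its first point in $\cC$. Otherwise let $T$ be large. In both cases,
\[
T>0,\qquad([0,T)w)\cap\cC=\emptyset,\qquad\|v_-(Tw)-v_\infty\|\le\kappa/2.
\]
Set $D(y)=\{t>0\mid S_t(y)\in\cR\}$ for $y\in\cR\setminus\cC$, and $D(y)=(0,\infty)$ for all other $y$. By (i) and (iii), Lemma~\ref{lem:chain} applies.

Let $0<\eta<T$. The segment $[0,T-\eta]w$ has positive distance from $\cC$. For small $\delta$, a suitably truncated $\delta$-chain from $0$ therefore avoids $\cC$ and ends at a point $\hat y$ within $\eta^2$ of $(T-\eta)w$. By induction, all of its points lie in $\cR\setminus\cC$. Hence $\|v(\hat y)-v_\infty\|\ge\kappa$ by (i) and (ii). But $v(\hat y)\to v_-(Tw)$ as $\eta\to0$ by \eqref{eq:semi}. This contradicts the choice of $T$, and the proof is complete.
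\end{proof}
\end{appendices}

\end{document}
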